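\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\transpose}{^{\intercal}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{An Elementary Proof of the Average Run Length Formula\\ for Sketched Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Cao, Thompson, Wang and Xie for the average run length (ARL) of the window-limited generalized likelihood ratio (GLR) procedure, when the number of sketches grows in proportion to the threshold. We place a block of observations on a circle and ask which arc has the largest statistic. The constant in the formula then appears as the probability that four independent random walks stay negative. The only results quoted are L\'evy's maximal inequality and the Sparre Andersen--Spitzer formula. No change of measure, local limit theorem, double sum or Poisson approximation is needed. The proof covers all windows allowed in the original theorem, and it supplies a correction factor for bounded windows. We also include a direct proof of the companion formula for the expected detection delay (EDD).
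\end{abstract}

\section{Introduction}

A high-dimensional data stream can be monitored cheaply through a few linear projections, or \emph{sketches}, of each observation. Cao, Thompson, Wang and Xie \cite{CTWX} studied a GLR procedure that detects an unknown mean shift from such sketches. Their main theorem \cite[Theorem 1]{CTWX} gives the exact asymptotics of the ARL, and it is the basis of their choice of threshold. They obtain it by specializing a general formula of Xie and Siegmund \cite{XS}, which rests in turn on a substantial theory of maxima of random fields.

In this paper, we prove the theorem directly. Call an interval the \emph{winner} if its GLR statistic exceeds both the threshold and the statistics of all other intervals. There is at most one winner, so winning probabilities add up exactly. The proof has three steps. (1) Two elementary inequalities compare the ARL with the reciprocal of the winning rate. (2) Given that an interval exceeds the threshold, one Chernoff bound eliminates all but its nearest competitors. These are obtained by moving either endpoint in either direction, which produces four independent random walks. (3) L\'evy's inequality shows that very long intervals rarely win.

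We write $\|\cdot\|$ for the Euclidean norm, $I_M$ for the identity matrix of size $M$, and $\Phi$ for the standard normal distribution function. The set $\{k+1,\ldots,t\}$ is denoted by $(k,t]$, and $x\sim y$ means that $x/y\to1$.

After a review of related work, Sections \ref{sec:form} and \ref{sec:proc} recall the model and the procedure. Section \ref{sec:perf} states the results, and Section \ref{sec:sum} concludes. The proofs are in the appendices.

\subsection{Related work}

The closest work is the chain of results behind \cite{CTWX}. Xie and Siegmund \cite{XS} outline a derivation in two stages. The first is the false alarm probability over a moderate horizon, taken from Siegmund, Yakir and Zhang \cite{SYZ11}. That paper sketches a proof for interval lengths of the order of the threshold, using the likelihood ratio transformation and the conditional local limit theorem of \cite{SYZ10}. The second stage is an exponential limit law for the stopping time together with uniform integrability, as in Siegmund and Venkatraman \cite{SV}. Yakir \cite[Chapters 3--5]{Yakir} develops this method in full. In fixed dimension, related formulas have been proved by saddlepoint approximation \cite{CL} and by Pickands' double sum method \cite{Kab}. Here Lemmas \ref{lem:local} and \ref{lem:long} replace the first stage, and Lemma \ref{lem:rate} replaces the second.

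Several of the ideas that we combine are known. Conditioning on an exceedance to obtain local random walks is classical \cite{S88}, and spherical symmetry was used for the chi-square scan in \cite{ZSJL}. Representing a cluster of exceedances by its maximum is an instance of what Basrak and Planini\'c call anchoring \cite{BP}. The matching expression for discrete Pickands constants, as the probability that a two-sided process peaks at the origin, is due to Dieker and Yakir \cite{DY}; see also \cite{DH}. In dimension one, Kabluchko \cite{Kab} relates the constant to a walk that stays negative, and discards long intervals by a dyadic decomposition. Estimating the ARL of a window-limited rule from a single block appears in Lai \cite{Lai95}. Our contribution is a complete elementary argument in growing dimension. It is made possible by the circular arrangement, the dimension-free bound (\ref{chernoff}), and the use of L\'evy's inequality in Lemma \ref{lem:long}. The proof for the EDD adapts the standard argument of nonlinear renewal theory \cite{LS}, and we claim no new idea there.

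\section{Formulation}\label{sec:form}

Let $x_1,x_2,\ldots\in\mathbb{R}^N$ be independent, with law $\mathcal N(0,I_N)$ up to a change-point $\kappa$ and law $\mathcal N(\mu,I_N)$ after it. Both $\kappa$ and $\mu$ are unknown. We observe only $y_t=Ax_t$, where $A$ is a fixed $M\times N$ matrix of rank $M$.

\section{Sketching procedure}\label{sec:proc}

Let $\bar y_{k,t}$ be the average of $y_{k+1},\ldots,y_t$. For a threshold $b$ and an integer window $w$, the procedure of \cite{CTWX} stops at
\[
T=\inf\Big\{t:\max_{\max(0,t-w)\le k<t}\frac{t-k}{2}\,\bar y_{k,t}\transpose(AA\transpose)^{-1}\bar y_{k,t}>b\Big\}.
\]
Let $V\in\mathbb{R}^{N\times M}$ hold the right singular vectors of $A$, so that $A\transpose(AA\transpose)^{-1}A=VV\transpose$. The vectors $z_i=V\transpose x_i$ have law $\mathcal N(0,I_M)$ before the change and $\mathcal N(V\transpose\mu,I_M)$ after it. For a finite set $I$ of times, define
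\[
S_I=\sum_{i\in I}z_i,\qquad Z_I=\frac{\|S_I\|^2}{2|I|}.
\]
Then $T$ is the first time $t$ at which $Z_{(k,t]}>b$ for some interval $(k,t]$ of length at most $w$.

\section{Performance analysis}\label{sec:perf}

\subsection{Performance metrics}

The ARL, denoted by $\EE^\infty\{T\}$, is the mean of $T$ when no change occurs. The EDD, denoted by $\EE^0\{T\}$, is its mean when $\kappa=0$.

\subsection{Fixed projection}

Put $\theta=1-M/(2b)$, and define
\[
\nu(u)=\frac{2}{u^2}\exp\Big[-2\sum_{i\ge1}\frac{\Phi(-|u|\sqrt i/2)}{i}\Big],\qquad
c(M,b,w)=\int_{\theta\sqrt{2b/w}}^{\theta\sqrt{2b}}u\,\nu^2(u)\,du.
\]

\begin{thm}[ARL, fixed projection]\label{thm:arl}
Let $1\le M\le N$, and let $M,b\to\infty$ with $b/M>1/2$ fixed. Suppose that $2\le w=o(b^r)$ for some positive integer $r$. Then
\begin{equation}\label{ARL}
\EE^\infty\{T\}\sim\Big(1-\frac1w\Big)\frac{2\sqrt\pi}{c(M,b,w)}\,\frac{1}{1-\frac{M}{2b}}\,\frac1{\sqrt M}\Big(\frac M{2b}\Big)^{M/2}e^{b-M/2}.
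\end{equation}
\end{thm}

For the delay, put $\Delta=\|V\transpose\mu\|$. Let $\tilde S_t$ be a random walk from zero with $\mathcal N(\Delta^2/2,\Delta^2)$ steps, let $\tau$ be the first time it is positive, and put $\rho(\Delta)=\EE\{\tilde S_\tau^2\}/(2\EE\{\tilde S_\tau\})$.

\begin{thm}[EDD, fixed projection]\label{thm:edd}
Fix $M$ and $\Delta>0$, and let $b\to\infty$ with $\liminf w/b>2/\Delta^2$. Then
\[
\EE^0\{T\}=\frac{b+\rho(\Delta)-M/2+\EE\{\min_{t\ge0}\tilde S_t\}+o(1)}{\Delta^2/2}.
\]
\end{thm}

\subsection{Consequence}

\begin{remark}
When $w\to\infty$, at any rate, (\ref{ARL}) is exactly \cite[Theorem 1]{CTWX}. The factor $1-1/w$ is absent there, and Theorem \ref{thm:arl} shows that it is needed when $w$ stays bounded. The conditions $b/M>1/2$ and $w\ge2$ are implicit in \cite{CTWX}, since without them the formula is negative or undefined. Our proof uses the upper bound on $w$ only through the weaker condition $\log w=o(b)$.
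\end{remark}

\begin{remark}
In \cite[Theorem 2]{CTWX} the expected minimum is printed with a minus sign. The plus sign above agrees with \cite[Theorem 2]{XS}, from which that result is taken. The window must also grow with $b$, and \cite{XS} assumes $w\gg2b/\Delta^2$.
\end{remark}

\section{Summary and Discussions}\label{sec:sum}

The proof explains the form of (\ref{ARL}). The false alarm rate $1/\EE^\infty\{T\}$ is asymptotically the chi-square tail probability $\PP\{Z_I>b\}$ times an effective number of interval lengths. Each length is weighted by the chance that an exceedance of that length wins. This weight is close to one for lengths much smaller than $b$, and lengths much larger than $b$ have negligible total weight. The argument relies on the rotation invariance of the GLR statistic, and we make no claim about the general mixture statistics of \cite{XS}.

\appendices

\section{Proof of Theorem \ref{thm:arl}}

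Throughout this appendix the $z_i$ are i.i.d.\ $\mathcal N(0,I_M)$, the number $\theta\in(0,1)$ is fixed, $M\ge2$ and $b\ge3$. Put
\[
\beta=\theta^2b,\qquad u_m=\sqrt{2\beta/m}.
\]
We quote two classical facts.

\emph{L\'evy's inequality} \cite[Proposition 2.3]{LT}. If $Y_1,\ldots,Y_t$ are the partial sums of independent symmetric random vectors in a finite-dimensional normed space, then $\PP\{\max_k\|Y_k\|>x\}\le2\PP\{\|Y_t\|>x\}$ for the norm of that space.

\emph{The Sparre Andersen--Spitzer formula} \cite[Section XII.7]{Feller}. A real random walk $W$ started at zero satisfies $\PP\{W_i\le0\text{ for all }i\ge1\}=\exp[-\sum_{i\ge1}i^{-1}\PP\{W_i>0\}]$. Hence the probability $q(u)$ that a walk with $\mathcal N(-u/2,1)$ steps stays negative satisfies
\begin{equation}\label{q}
q(u)^2=u^2\nu(u)/2,\qquad u>0.
\end{equation}
The series also shows that $q(u)>0$, and that $q(u)\to1$ as $u\to\infty$.

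Each $Z_I$ has the density $f(x)=x^{M/2-1}e^{-x}/\Gamma(M/2)$. Put $p=\PP\{Z_I>b\}$. We have $f'/f\ge-1$ on $(0,\infty)$ and $f'/f\le-\theta$ on $[b,\infty)$, and $f(b+y)/f(b)\to e^{-\theta y}$ for each $y\ge0$. Integration and dominated convergence give
\begin{equation}\label{tail}
\PP\{Z_I>b-2\}\le e^2p,\qquad \PP\{Z_I>b+y\}\le e^{-\theta y}p,\qquad p\sim f(b)/\theta.
\end{equation}

Now let $n=w\lceil b\rceil$, and place $z_1,\ldots,z_n$ on a circle, reading indices modulo $n$. An \emph{arc} is a nonempty set of at most $w$ consecutive points. An arc $I$ \emph{wins} if $Z_I>b$ and $Z_I>Z_J$ for every other arc $J$. Ties have probability zero, because $Z_I-Z_J$ is a nonzero polynomial in the data. By cyclic symmetry we may define
\[
\alpha_m=\PP\{I\text{ wins}\mid Z_I>b\}\quad\text{for }|I|=m\le w,\qquad \lambda=p\sum_{m=1}^w\alpha_m.
\]
We set $\alpha_m=0$ for $m>w$.

\begin{lemma}[From winners to the ARL]\label{lem:rate}
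With $Q=\PP\{T\le n\}$, we have
\[
(n-w)\lambda\le Q\le n\lambda,\qquad \frac{n-w}{Q}-n\le\EE\{T\}\le\frac nQ.
\]
\end{lemma}

\begin{proof}
At most one arc wins. If $T\le n$, then some arc wins, and this event has probability $n\lambda$. Conversely, at least $n-w$ arcs of each length are ordinary intervals of $(0,n]$, and $T\le n$ if one of them wins. This proves the bounds on $Q$.

Disjoint blocks of $n$ observations independently contain, each with probability $Q$, an interval $I$ with $|I|\le w$ and $Z_I>b$. Hence $\EE\{T\}\le n/Q$.

Finally, put $h=n-w$. If $jh<T\le(j+1)h$, then $T>jh-w$, and the block $(jh-w,(j+1)h]$ contains such an interval. These two events depend on disjoint sets of observations, and the block holds at most $n$ observations. Therefore
\[
1\le Q\sum_{j\ge0}\PP\{T+w>jh\}=Q\,\EE\Big\lceil\frac{T+w}{h}\Big\rceil\le Q\,\frac{\EE\{T\}+n}{n-w}.\qedhere
\]
\end{proof}

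\begin{lemma}[Four random walks]\label{lem:local}
Let $m\le w$ depend on $b$.

(a) If $u_m\to\infty$, then $\alpha_m\to1$.

(b) If $u_m\to u\in(0,\infty)$ and $w-m\to\infty$, then $\alpha_m\to q(u)^4$.
\end{lemma}

\begin{proof}
Let $I=(0,m]$. For an arc $J\ne I$, write
\[
l=|J|,\qquad a=|I\cap J|,\qquad d=|I\triangle J|,\qquad \sigma^2=1-\frac{a^2}{ml},\qquad R_J=S_J-\frac amS_I.
\]
The Gaussian family $(R_J)$ is uncorrelated with $S_I$, hence independent of it, and $R_J$ has covariance $l\sigma^2I_M$. Since $ml-a(a+d)=(m-a)(l-a)\ge0$, we have $\sigma^2\ge d/(a+d)\ge d/(m+d)$.

\emph{Distant arcs.} Given $S_I$, the vector $S_J/\sqrt l$ is Gaussian with covariance $\sigma^2I_M$, and its mean has squared norm $2(1-\sigma^2)Z_I$. Take $s=\theta/2$, and use $-\log(1-x)\le x/(1-x)$ and $M/2=(1-\theta)b$. On $\{Z_I>b\}$ we obtain
\begin{equation}\label{chernoff}
\begin{split}
\log\EE\{e^{s(Z_J-Z_I)}\mid S_I\}
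&=-\frac M2\log(1-s\sigma^2)-\frac{s\sigma^2(1-s)}{1-s\sigma^2}Z_I\\
&\le\frac{s\sigma^2}{1-s\sigma^2}\Big(\frac M2-(1-s)b\Big)\le-\frac{\beta\sigma^2}{4}.
\end{split}
\end{equation}
Thus $\PP\{Z_J\ge Z_I\mid Z_I>b\}\le e^{-\beta\sigma^2/4}$. An arc with $d<m$ meets $I$, so it has the form $(-i,m+j]$ with integers $i,j$ satisfying $|i|+|j|=d$. There are at most $4d$ such arcs for each $d$, and they have $\sigma^2\ge d/(2m)$. The remaining arcs number at most $nw$ and have $\sigma^2\ge1/2$. So for every integer $D\ge0$,
\begin{equation}\label{far}
\PP\{Z_J\ge Z_I\text{ for some }J\text{ with }d>D\mid Z_I>b\}\le\sum_{d>D}4d\,e^{-u_m^2d/16}+nw\,e^{-\beta/8}.
\end{equation}
The last term tends to zero. Taking $D=0$ proves (a).

\emph{Nearby arcs.} Assume the hypotheses of (b), so that $m\to\infty$, and fix $D\ge1$. For large $b$, the competitors with $d\le D$ are exactly the sets $J=(-i,m+j]$ with $1\le|i|+|j|\le D$. For these, $a/m\to1$ and $l\sigma^2=(l-a)+(a/m)(m-a)\to d$. Expanding $\|S_J\|^2$ gives
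\begin{equation}\label{expand}
\frac{l\,(Z_J-Z_I)}{\|S_I\|}=\frac am\Big\langle\frac{S_I}{\|S_I\|},R_J\Big\rangle-\frac{l\sigma^2Z_I-\|R_J\|^2/2}{\sqrt{2mZ_I}}.
\end{equation}
Condition on $Z_I>b$, which does not change the law of $(R_J)$. In probability, $Z_I/b\to1$ by (\ref{tail}), and $\|R_J\|^2/M\to d$ by the law of large numbers. Since $(b-M/2)/\sqrt{2mb}=u_m/2$, the last fraction in (\ref{expand}) tends to $du/2$.

By independence and rotation invariance, the inner products in (\ref{expand}) have the same joint law as the first coordinates of the $R_J$ without conditioning. Write $R_J=(S_J-S_I)+(1-a/m)S_I$. The first coordinate of the last term has variance at most $D^2/m\to0$. The first coordinate of $S_J-S_I$ is $B_i+B'_j$, where $B$ and $B'$ sum the observations added or removed at the two ends of $I$, with the corresponding signs. For large $b$ the four directions involve disjoint observations, so $B$ and $B'$ are independent two-sided standard Gaussian walks.

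Hence the variables (\ref{expand}) converge jointly in law to $W_i+W'_j$, where $W_i=B_i-u|i|/2$ and $W'_j=B'_j-u|j|/2$. These limits have no atoms. As $W_0=W'_0=0$, they are all negative exactly when $W_i<0$ and $W'_i<0$ for $1\le|i|\le D$. This has probability $q_D(u)^4$, where $q_D(u)$ is the probability that a walk with $\mathcal N(-u/2,1)$ steps is negative at times $1,\ldots,D$. Together with (\ref{far}), this gives
\[
\limsup_{b\to\infty}|\alpha_m-q_D(u)^4|\le\sum_{d>D}4d\,e^{-u^2d/16}.
\]
Letting $D\to\infty$ proves (b).
\end{proof}

\begin{lemma}[Long arcs]\label{lem:long}
For every integer $L\ge b$, we have $\sum_{m\ge L}\alpha_m\le16e^2b^2/L$.
\end{lemma}

\begin{proof}
We may assume $L\le w$. Put $h=\lfloor L/b\rfloor$, so that $2h<L$. For an integer $t$ with $L\le t<3L$, consider the intervals $(i,t-j]\subset(0,n]$ with $0\le i,j\le h$. For every $x$,
\[
\PP\{\max_{i,j}\|S_{(i,t-j]}\|>x\}\le2\PP\{\max_i\|S_{(i,t]}\|>x\}\le4\PP\{\|S_{(0,t]}\|>x\}.
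\]
The first step is L\'evy's inequality for the vectors $(z_k\mathbf 1\{k>i\})_{0\le i\le h}$, $k=1,\ldots,t$, in $(\mathbb R^M)^{h+1}$ normed by the largest Euclidean norm of a component. The second is L\'evy's inequality for $z_t,z_{t-1},\ldots,z_1$.

At most one of these intervals wins. If $(i,t-j]$ wins, then $\|S_{(i,t-j]}\|^2>2b(t-2h)\ge2t(b-2)$, because $bh\le t$. So by (\ref{tail}),
\[
\sum_{0\le i,j\le h}\alpha_{t-i-j}\le\frac4p\,\PP\{Z_{(0,t]}>b-2\}\le4e^2.
\]
Sum over the $2L$ values of $t$. Each $\alpha_m$ with $L\le m<2L$ occurs $(h+1)^2\ge L^2/b^2$ times, so $\sum_{L\le m<2L}\alpha_m\le8e^2b^2/L$. Adding these bounds for $L,2L,4L,\ldots$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arl}]
The computation (\ref{chernoff}), with $\sigma=1$ and with $b$ in place of $Z_I$, gives $p\le e^{-\beta/4}$. So $n\lambda\le nwp\to0$. Since also $w/n\to0$, Lemma \ref{lem:rate} yields $\EE\{T\}\sim1/\lambda$.

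Put $g(x)=q(\sqrt{2/x})^4$ and $c=c(M,b,w)$. By (\ref{q}), the substitution $u=\sqrt{2/x}$ gives $c=\int_{1/\beta}^{w/\beta}g(x)\,dx$. We claim that
\begin{equation}\label{sum}
\sum_m\alpha_m\sim\frac{\beta c}{1-1/w}.
\end{equation}
It suffices to prove this along subsequences on which $w/\beta\to\omega\in[0,\infty]$.

If $\omega=0$, then $\min_{m\le w}\alpha_m\to1$ by Lemma \ref{lem:local}(a), so $\sum_m\alpha_m\sim w$. Also $\beta c\sim w-1$, because $g(0+)=1$. This gives (\ref{sum}).

If $\omega>0$, then $w\to\infty$. Write $\beta^{-1}\sum_m\alpha_m=\int_0^\infty\alpha_{\lceil\beta x\rceil}\,dx$. The integrand is at most one. It tends to $g(x)$ for $0<x<\omega$ by Lemma \ref{lem:local}(b), and it is eventually zero for $x>\omega$. By Lemma \ref{lem:long}, its integral over $(K,\infty)$ is at most $16e^2/(\theta^4K)$ for every $K\ge\theta^{-2}$. Applying bounded convergence on $(0,K]$ and then letting $K\to\infty$, we get
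\[
\beta^{-1}\sum_m\alpha_m\to\int_0^\omega g(x)\,dx\in(0,\infty).
\]
Since $c$ has the same limit, (\ref{sum}) holds again.

Finally, (\ref{tail}), (\ref{sum}) and $\beta=\theta^2b$ give
\[
\EE\{T\}\sim\frac{1-1/w}{p\beta c}\sim\frac{1-1/w}{c\,\theta}\,\Gamma(M/2)\,b^{-M/2}e^{b}.
\]
Stirling's formula $\Gamma(M/2)\sim2\sqrt{\pi/M}\,(M/2)^{M/2}e^{-M/2}$ turns this into (\ref{ARL}).
\end{proof}

\section{Proof of Theorem \ref{thm:edd}}

This appendix is independent of the preceding one. Put $\gamma=\Delta^2/2$, $\tau_x=\inf\{t\ge0:\tilde S_t>x\}$ and $H(x)=\gamma\EE\{\tau_x\}$. We quote the classical renewal expansion $H(x)=x+\rho(\Delta)+o(1)$ as $x\to\infty$ \cite[Chapter VIII]{S85}. The bound $\PP\{\tau_x>t\}\le\PP\{\tilde S_t\le x\}$ gives $\EE\{\tau_x^2\}=O(1+x^2)$.

\begin{proof}
Let $\eta=V\transpose\mu$ and $G_t=S_{(0,t]}-t\eta$. We may take $\tilde S_t=\langle\eta,G_t\rangle+\gamma t$, and then
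\begin{equation}\label{split}
Z_{(k,t]}=\tilde S_t-\tilde S_k+\frac{\|G_t-G_k\|^2}{2(t-k)}.
\end{equation}
Put $t_\pm=\lfloor b/\gamma\pm b^{2/3}\rfloor$, and take $b$ large, so that $t_+\le w$. Let $\mathcal G$ be the event that $\|G_t-G_k\|\le\sqrt{t-k}\,\log b$ for all $0\le k<t\le t_+$. By a union bound, $\PP\{\mathcal G^c\}\le t_+^2\,2^{M/2}e^{-(\log b)^2/4}=o(b^{-2})$.

On $\mathcal G$, both $Z_{(k,t]}$ and $\tilde S_t-\tilde S_k$ equal $\gamma(t-k)+O(\sqrt b\log b)$, uniformly for $k<t\le t_+$. Hence $t_-<T\le t_+$. Moreover, for $t_-\le t\le t_+$, both $\max_kZ_{(k,t]}$ and $\min_{0\le k\le t_-}\tilde S_k$ are attained at indices $k\le b^{2/3}$. For such $k$ and $t$ we have $\|G_t-G_k-G_{t_-}\|=O(b^{1/3}\log b)$ and $t-k=t_-+O(b^{2/3})$. The last term of (\ref{split}) is therefore $\|G_{t_-}\|^2/(2t_-)+O(b^{-1/6}\log^2b)$. Put
\[
\xi=\frac{\|G_{t_-}\|^2}{2t_-}-\min_{0\le k\le t_-}\tilde S_k,\qquad\epsilon=b^{-1/7}.
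\]
We have shown that $|\max_kZ_{(k,t]}-\tilde S_t-\xi|\le\epsilon$ on $\mathcal G$ for $t_-\le t\le t_+$. So on $\mathcal G$,
\[
T_-\le T\le T_+,\qquad\text{where }T_\pm=\inf\{t\ge t_-:\tilde S_t+\xi>b\pm\epsilon\}.
\]

Put $X_\pm=b\pm\epsilon-\xi-\tilde S_{t_-}$. Given the first $t_-$ observations, $T_\pm-t_-$ has the law of $\tau_x$ at $x=X_\pm$. The variables $X_\pm$, and hence $H(X_\pm)$ and $T_\pm$, have second moments $O(b^2)$. So does $T$, because disjoint blocks of length $t_+$ independently exceed the threshold with probability at least $\PP\{\mathcal G\}$. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to the expectation of each of these variables. Thus $\EE\{T_-\}-o(1)\le\EE\{T\}\le\EE\{T_+\}+o(1)$. Since $X_\pm\sim\gamma b^{2/3}$ uniformly on $\mathcal G$, we also get
\[
\gamma\EE\{T_\pm\}=\gamma t_-+\EE\{H(X_\pm)\}=\gamma t_-+\EE\{X_\pm\}+\rho(\Delta)+o(1)=b-\EE\{\xi\}+\rho(\Delta)+o(1).
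\]
By monotone convergence, $\EE\{\xi\}\to M/2-\EE\{\min_{t\ge0}\tilde S_t\}$. This limit is finite, since $\sum_t\EE\{\max(0,-\tilde S_t)\}<\infty$.
\end{proof}

\end{document}
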